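\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,url}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{On Holtz's convergence test for infinite matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holtz showed that the right product $A_1A_2\cdots$ of complex matrices
$$ A_n=\begin{bmatrix} I & B_n \\ 0 & C_n \end{bmatrix}, $$
where $\|C_n\|\leq r<1$ in a fixed submultiplicative norm, converges exactly
when $B_n(I-C_n)^{-1}$ has a limit. A short proof is given, in which both
implications and the value of the limit come from one scalar inequality.
\end{abstract}

{\footnotesize
{\bf Key words.} Right products of matrices, contractions, fixed points.

\smallskip
{\bf AMS subject classification.} 15A60, 40A20\par}

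\section{Introduction}

Fix integers $0<s<d$ and a submultiplicative norm $\|\cdot\|$ on
$\C^{(d-s)\times(d-s)}$. This note concerns sequences of complex $d\times d$
matrices
\begin{equation}\label{form}
A_n=\begin{bmatrix} I_s & B_n \\ 0 & C_n \end{bmatrix},
\qquad \|C_n\|\leq r<1, \qquad n=1,2,\ldots,
\end{equation}
with $r$ independent of $n$. Nothing is assumed about the $B_n$. The powers of
each $C_n$ tend to zero, so $I-C_n$ is invertible.

Interest in such sequences comes from the study of sets of matrices whose
infinite products all converge~\cite{DL}. A right product of
matrices~(\ref{form}) may diverge even when the $B_n$ are bounded, and
Holtz~\cite[Theorem~2.1]{H} found the exact condition for its convergence
(Theorem~\ref{thm} below). Her proof consists of two separate arguments.
Necessity rests on a uniform bound for $(I-C_n)^{-1}$. For sufficiency, the
matrices are first enlarged so that all blocks are square. An error term is then
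shown to be bounded by means of a convolution sum in the increments of
$B_n(I-C_n)^{-1}$, and a second estimate shows that its upper limit is zero.

The proof below needs no enlarged matrices, no bound on the inverses, no
increments, no sums and no preliminary boundedness. It measures all distances
from the prospective limit, and the two implications become the two sides of the
single inequality~(\ref{key}).

The simplification lies in this arrangement; the ingredients are known. The
recurrence~(\ref{rec}) and, in other notation, the identity~(\ref{iden}) occur
in~\cite{H}, and both are derived again here. The matrix $B_n(I-C_n)^{-1}$ is
the fixed point of the map $X\mapsto B_n+XC_n$, so sufficiency is an instance of
the familiar principle that compositions of contractions follow their fixed
points. For versions of it, under various hypotheses, see Gill~\cite{G},
Bernstein and Dall'Anese~\cite[Theorem~1]{BD}, and Abate and
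Short~\cite[Theorem~I]{AS}. The norm $\nu$ below is the usual vector norm
compatible with a matrix norm (e.g.,~\cite[Chapter~5]{HJ}), applied to rows.
Subtracting a constant to make a recursive inequality homogeneous is also
standard (e.g.,~\cite[Section~2.2]{P}). No result of these works is used in the
proof.

\section{A proof of the test}

\begin{theorem}[Holtz]\label{thm}
For matrices $A_n$ satisfying~(\ref{form}), put $P_n:=A_1A_2\cdots A_n$ and
$L_n:=B_n(I-C_n)^{-1}$. If either of the sequences $(P_n)$, $(L_n)$ converges,
then both do, and
$$ \lim_{n\to\infty}P_n=
\begin{bmatrix} I & \lim_{n\to\infty}L_n \\ 0 & 0 \end{bmatrix}. $$
\end{theorem}

\begin{proof}
Block multiplication gives
\begin{equation}\label{rec}
P_n=\begin{bmatrix} I & X_n \\ 0 & C_1\cdots C_n \end{bmatrix},
\qquad X_n=B_n+X_{n-1}C_n, \qquad X_0=0.
\end{equation}
Since $\|C_1\cdots C_n\|\leq r^n\to0$, it is enough to show, for each fixed
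$L\in\C^{s\times(d-s)}$, that $X_n\to L$ if and only if $L_n\to L$.
Subtracting $L_n=B_n+L_nC_n$ from the recurrence gives
\begin{equation}\label{iden}
X_n-L_n=(X_{n-1}-L_n)C_n.
\end{equation}

For $Z\in\C^{s\times(d-s)}$ with rows $z_i$, put $\nu(Z):=\max_i\|ez_i\|$, where
$e$ is the column of $d-s$ ones. This is a norm, and $\nu(ZC_n)\leq r\,\nu(Z)$
by submultiplicativity. By~(\ref{iden}) and the triangle inequality, the
distances $x_n:=\nu(X_n-L)$ and $y_n:=\nu(L_n-L)$ therefore satisfy
\begin{equation}\label{key}
|x_n-y_n|\;\leq\;\nu(X_n-L_n)\;\leq\;r\,(x_{n-1}+y_n).
\end{equation}

If $x_n\to0$, then~(\ref{key}) gives $(1-r)y_n\leq x_n+rx_{n-1}\to0$.

If $y_n\to0$, take $\varepsilon>0$ and choose $N$ so that
$(1+r)y_n\leq(1-r)\varepsilon$ for $n>N$. For these $n$, (\ref{key}) gives
$x_n\leq rx_{n-1}+(1-r)\varepsilon$, so
$$ x_n-\varepsilon\;\leq\;r(x_{n-1}-\varepsilon)\;\leq\;\cdots\;\leq\;
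r^{n-N}(x_N-\varepsilon)\to0. $$
As $\varepsilon$ is arbitrary, $x_n\to0$.
\end{proof}

The same inequality also compares the two sequences when they do not converge.

\begin{corollary}
Assume~(\ref{form}) and fix $L\in\C^{s\times(d-s)}$. In the notation above, the
upper limits $x:=\limsup\nu(X_n-L)$ and $y:=\limsup\nu(L_n-L)$, finite or not,
satisfy
$$ \frac{1-r}{1+r}\,y\;\leq\;x\;\leq\;\frac{1+r}{1-r}\,y. $$
Neither constant can be improved, even for $d=2$.
\end{corollary}

\begin{proof}
The left inequality follows by taking upper limits in
$(1-r)y_n\leq x_n+rx_{n-1}$. For the right one, assume that $y<\infty$. The last
paragraph of the preceding proof then applies to every
$\varepsilon>(1+r)y/(1-r)$ and yields $x\leq\varepsilon$.

For sharpness, take $d=2$, $s=1$, the absolute value as the norm, $L=0$,
$C_n=c$ and $B_n=(-1)^n(1-c)$, where $c=r$ or $c=-r$. Then $L_n=(-1)^n$ and,
by~(\ref{rec}),
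$$ X_n=\frac{1-c}{1+c}\,\bigl((-1)^n-c^n\bigr). $$
Thus $y=1$ and $x=(1-c)/(1+c)$, so the two choices of $c$ attain the two bounds.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AS} M. Abate and I. Short. Iterated function systems of holomorphic
maps. arXiv:2504.21124, 2025.

\bibitem{BD} A. Bernstein and E. Dall'Anese. Asynchronous and distributed
tracking of time-varying fixed points. arXiv:1804.09768, 2018.

\bibitem{DL} I. Daubechies and J. C. Lagarias. Sets of matrices all infinite
products of which converge. {\em Linear Algebra Appl.}, 161:227--263, 1992.

\bibitem{G} J. Gill. A primer on the elementary theory of infinite compositions
of complex functions. 2017.
\url{https://www.coloradomesa.edu/math-stat/catcf/papers/primerinfcompcomplexfcns.pdf}

\bibitem{H} O. Holtz. On convergence of infinite matrix products.
{\em Electron. J. Linear Algebra}, 7:178--181, 2000. arXiv:math/0512590.

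\bibitem{HJ} R. A. Horn and C. R. Johnson. {\em Matrix analysis}. Cambridge
University Press, Cambridge, 1985.

\bibitem{P} B. T. Polyak. {\em Introduction to optimization}. Optimization
Software, New York, 1987.

\end{thebibliography}

\end{document}
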